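# Subdifferential calculus in incomplete spaces and Mackey's problem on modular pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a relative continuity condition, Correa, Hantoute and López proved that the subdifferential of a sum of two convex functions is the weak\* closure of the sum of the subdifferentials. In Fréchet spaces, the Attouch–Brézis condition is exactly the requirement on the affine hulls of the domains that removes this closure. Asking whether an incomplete normed space can behave in the same way is equivalent to a question raised by Mackey in 1945. We show that such spaces exist, and we determine their completions. A real Fréchet space has a proper dense subspace with Mackey's property if and only if it is isomorphic to $B$ or $B\times\mathbb R^{\mathbb N}$, with $B$ a hereditarily indecomposable Banach space. We also prove that a real Banach space has a proper dense subspace satisfying both the Attouch–Brézis theorem and its converse for prescribed domains if and only if it is hereditarily indecomposable.

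*MSC:* 46N10, 46B20, 46A30, 49J52

*Keywords:* Subdifferential calculus rules; Attouch–Brézis condition; Modular pairs; Hereditarily indecomposable spaces

## 1. Introduction

The calculus of convex functions rests on the rule of Moreau and Rockafellar,
$$\partial(f+g)=\partial f+\partial g. \tag{1}$$
For proper lower semicontinuous (lsc) convex functions on a Banach space, Attouch and Brézis [2] derived (1) from the condition
$$\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)\ \text{ is a closed linear subspace.} \tag{2}$$
Ernst and Théra [5] showed that interiority conditions of this kind are also, in a suitable sense, necessary in Banach spaces. In incomplete normed spaces, (2) need not imply (1); see Wachsmuth [13].

Correa, Hantoute and López [4] proposed a substitute for (2) in arbitrary locally convex spaces:
$$\begin{gathered}\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset,\ \text{ and each function, restricted to the affine}\\ \text{hull of its domain, is continuous on the relative interior of that domain.}\end{gathered} \tag{3}$$
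From (3) they obtained [4, Theorem 15]
$$\partial(f+g)(x)=\operatorname{cl}\big(\partial f(x)+\partial g(x)\big). \tag{4}$$

To compare the two results, assume (3), and let $M$ and $N$ be the closed subspaces parallel to the two affine hulls. Condition (2) then says that
$$M+N\ \text{ is closed.} \tag{5}$$
On the other hand, the closure in (4) can be dropped for all pairs satisfying (3) with these $M,N$ precisely when
$$M^\perp+N^\perp=(M\cap N)^\perp \tag{6}$$
(Proposition 1). We say that a space has *property* (M) if (5) and (6) are equivalent for all its closed subspaces $M,N$. These are the spaces in which the Attouch–Brézis condition is exactly what turns (4) into (1). Banach and Fréchet spaces have property (M), and it is natural to ask whether it forces completeness.

This question is older than the subdifferential. Mackey [10] identified (6) and (5), respectively, with modularity and dual modularity of the pair $(M,N)$ in the lattice of closed subspaces. He asked whether the two notions can coincide in an incomplete normed space [10, p. 206, Problem 2]. Holland [9] proved that they cannot in an incomplete inner product space. We know of no earlier solution of the general problem.

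Our main result, Theorem 9, answers Mackey's question and describes all possible completions, including those of metrizable spaces:

> *A real Fréchet space has a proper dense subspace with property* (M) *if and only if it is isomorphic to $B$ or $B\times\mathbb R^{\mathbb N}$, where $B$ is a hereditarily indecomposable Banach space.*

Hereditarily indecomposable spaces were first constructed by Gowers and Maurey [8], and they can be uniformly convex [6]. Hence incomplete normed spaces with property (M) exist. In fact, every dense hyperplane of the Gowers–Maurey space is one (Corollary 11). In the other direction, Holland's conclusion extends to every real normed space whose completion contains an unconditional basic sequence (Corollary 10). So any example for Mackey's problem must also give a counterexample to the unconditional basic sequence problem.

For normed spaces the phenomenon extends to all lsc convex functions. By Theorem 14, every hereditarily indecomposable space has a dense hyperplane in which (2) is necessary and sufficient for (1) to hold for all lsc convex functions with two given intersecting domains. No other Banach space has a proper dense subspace of this kind.

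Several classical devices enter the proofs. We use small perturbations of biorthogonal systems, in the manner of Krein, Milman and Rutman, a Bernstein-type recursion, and the closedness of complementary operator ranges. Building closed subspaces from sequences that converge in the completion goes back at least to Amemiya and Araki [1]. No axiom beyond ZFC is used, and no classification of nonmetrizable spaces is claimed.

Section 2 collects notation and auxiliary facts. Section 3 contains the two characterizations, and Section 4 translates them into multiplier rules.

## 2. Notation and preliminary results

All spaces are real, separated and locally convex, and $\theta$ denotes the origin. We write $\Gamma_0(X)$ for the proper lsc convex functions on $X$. The symbols $f^*$, $\partial f$, $I_C$, $\sigma_C$ and $N_C$ denote the conjugate, the subdifferential, the indicator, the support function and the normal cone. As in [4], $\operatorname{ri}C$ is the interior of $C$ relative to its affine hull if that hull is closed, and is empty otherwise. The dimension of a convex set is that of its affine hull.

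A pair of closed subspaces satisfying (6) is called *modular*. If $X$ is dense in a Fréchet space $E$, we identify $X^*$ with $E^*$, and a bar always means closure in $E$. We put $\omega:=\mathbb R^{\mathbb N}$ and $\mathfrak c:=2^{\aleph_0}$.

An infinite-dimensional Banach space is *hereditarily indecomposable* (HI) if it has no infinite-dimensional closed subspaces $Y,Z$ with $Y\cap Z=\{\theta\}$ and $Y+Z$ closed. An HI space contains no unconditional basic sequence.

We use the following known facts.

**(F1)** Fréchet spaces have property (M). This is the closed range theorem [11, Section 26] applied to $M\to E/N$.

**(F2)** If $f,g\in\Gamma_0(E)$ satisfy (2) in a Banach space $E$, then by [2]
$$(f+g)^*(x^*)=\min_{y^*}\{f^*(y^*)+g^*(x^*-y^*)\}\quad\text{for all }x^*. \tag{7}$$
In any space, (7) implies (1); see [14].

**(F3)** Suppose that a Fréchet space is isomorphic neither to a Banach space nor to the product of a Banach space (possibly zero) with $\omega$. Then it contains an infinite-dimensional nuclear Köthe sequence space with a continuous norm [3]. Such a subspace is the topological direct sum of its odd and even coordinate subspaces.

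**(F4)** Continuous linear maps on $\omega$ have closed range. Continuous linear maps from a subspace of $\omega$ into a normed space have finite rank. See [12].

**(F5)** Finite-codimensional subspaces of Banach spaces are barrelled. An operator between Fréchet spaces has closed range if that range has finite codimension. Infinite-dimensional Banach spaces have algebraic dimension at least $\mathfrak c$. See [10, 12].

The first result links (4) with modular pairs.

**Proposition 1.** *Let $M,N$ be closed subspaces of $X$. Consider the pairs of proper convex functions that satisfy (3) and whose domains have affine hulls parallel to $M$ and $N$. For each such pair, (2) is equivalent to (5). Formula (1) holds for all such pairs if and only if $(M,N)$ is modular.*

**Proof.** Translate so that $\theta$ lies in both relative interiors. The cone in (2) is then $M+N$, which proves the first assertion.

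Put $P:=M\cap N$ and let $x^*\in\partial(f+g)(x)$. The Moreau–Rockafellar theorem in $P$ gives $x^*|_P=p+q$, with $p\in\partial(f|_P)(x)$ and $q\in\partial(g|_P)(x)$. The same theorem, applied in $M$ to $f|_M+I_P$, extends $p$ to a subgradient of $f|_M$ at $x$. By Hahn–Banach, $p$ therefore extends to an element of $\partial f(x)$. The same holds for $q$ and $g$, so
$$x^*\in\partial f(x)+\partial g(x)+P^\perp .$$
The sets $\partial f(x)$ and $\partial g(x)$ are invariant under addition of $M^\perp$ and $N^\perp$, respectively. Hence (6) implies (1). Conversely, (1) for $I_M$ and $I_N$ at $\theta$ is (6). $\square$

**Lemma 2.** *Let $X$ be dense in a Fréchet space $E$. A pair $(M,N)$ of closed subspaces of $X$ is modular if and only if $\overline M+\overline N$ is closed and $M\cap N$ is dense in $\overline M\cap\overline N$.*

**Proof.** We have
$$M^\perp+N^\perp\subset(\overline M\cap\overline N)^\perp\subset(M\cap N)^\perp .$$
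By (F1), the first inclusion is an equality exactly when $\overline M+\overline N$ is closed. By Hahn–Banach, the second is an equality exactly when the density condition holds. $\square$

The next lemma is standard.

**Lemma 3.** *Let $A,A'$ be bounded closed convex sets containing $\theta$ in a Banach space $H$.*

(a) *The space $\operatorname{span}A$ has a complete norm for which its inclusion into $H$ is continuous.*

(b) *If the closure of $A-A'$ is a neighborhood of $\theta$, then so is $A-A'$.*

**Proof.** (a) The bounded operator $\ell_1(A)\to H$, $t\mapsto\sum_a t_aa$, has range $\operatorname{span}A$. Use the quotient norm.

(b) Suppose that the closure contains the closed ball of radius $r>0$, and let $\|y\|\le r/2$. Starting from $y_1:=2y$, choose $z_k\in A-A'$ with $\|y_k-z_k\|\le r/2$ and set $y_{k+1}:=2(y_k-z_k)$. Then $y=\sum_{k\ge1}2^{-k}z_k\in A-A'$. $\square$

For an lsc proper convex function $f$ on a normed space, finite at $\theta$, we set
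$$A_f:=\{x\mid \|x\|\le1,\ f(x)\le f(\theta)+1\}.$$
This set is bounded, closed and convex, and $\mathbb R_+A_f=\mathbb R_+\operatorname{dom}f$. We shall also use that $\mathbb R_+(C-D)=\mathbb R_+C-\mathbb R_+D$ for convex sets $C,D$ containing $\theta$.

## 3. The sum rules

We first isolate a configuration that is incompatible with property (M).

**Lemma 4.** *Let $X$ be dense in a Fréchet space $E$, and let $e\in E\setminus X$. Suppose that $Y,Z$ are closed subspaces of $E$ such that*
$$Y\cap Z=\mathbb Re,\qquad Y+Z\ \text{is closed},\qquad \overline{X\cap Y}=Y,\qquad \overline{X\cap Z}=Z. \tag{8}$$
*Then $X$ does not have property* (M).

**Proof.** Put $M:=X\cap Y$ and $N:=X\cap Z$. Then $M\cap N=\{\theta\}$ is not dense in $Y\cap Z$. By Lemma 2, $(M,N)$ is not modular.

Choose $e^*\in E^*$ with $e^*(e)=1$, and put $Z_0:=Z\cap\ker e^*$ and $N_0:=N\cap\ker e^*$. By density, there is $n_1\in N$ with $e^*(n_1)=1$. The projection $z\mapsto z-e^*(z)n_1$ maps $Z$ onto $Z_0$ and $N$ onto $N_0$, so $\overline{N_0}=Z_0$. Moreover, $Y\cap Z_0=\{\theta\}$ and $Y+Z_0=Y+Z$. By Lemma 2, $(M,N_0)$ is modular.

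If $X$ had property (M), then $M+N_0$ would be closed in $X$. Since it is dense in $Y+Z$, we would get
$$X\cap(Y+Z)=M+N_0\subset M+N\subset X\cap(Y+Z).$$
Then $M+N$ would be closed, so $(M,N)$ would be modular, a contradiction. $\square$

This configuration occurs in almost every completion.

**Lemma 5.** *Let $X$ be dense in a Fréchet space $E$, and let $e\in E\setminus X$. Assume one of the following:*

(i) *$E$ has infinite-dimensional closed subspaces $Y_0,Z_0$ such that $Y_0\cap Z_0=\{\theta\}$ and $Y_0+Z_0$ is closed and admits a continuous norm;*

(ii) *$E$ is isomorphic to $\omega$.*

*Then there are closed subspaces $Y,Z$ satisfying (8).*

**Proof.** Fix $e^*\in E^*$ with $e^*(e)=1$. We shall find a null sequence $(u_n)_{n\ge1}$ in $\ker e^*$ and an automorphism $S$ of $E$ such that:

- the closed spans $Y_1$ of the odd $u_n$ and $Z_1$ of the even $u_n$ have trivial intersection and closed sum;
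- $Se=e$, and $S(e+u_n)\in X$ for all $n$.

This suffices. Since $u_n\to\theta$, the vectors $e+u_n$ with $n$ odd have closed span $\mathbb Re+Y_1$, and those with $n$ even have closed span $\mathbb Re+Z_1$. Thus $Y:=S(\mathbb Re+Y_1)$ and $Z:=S(\mathbb Re+Z_1)$ satisfy (8).

(i) Intersecting with $\ker e^*$, we may assume that $Y_0,Z_0\subset\ker e^*$. Choose seminorms $p_1\le p_2\le\cdots$ defining the topology of $E$, with $p_1$ a norm on $\mathbb Re+Y_0+Z_0$.

We construct a biorthogonal system $(u_n,u_n^*)$ by induction. Choose a nonzero $u_n$ annihilated by $u_1^*,\dots,u_{n-1}^*$, taking it in $Y_0$ if $n$ is odd and in $Z_0$ if $n$ is even. The vectors $e,u_1,\dots,u_n$ are linearly independent. By Hahn–Banach, there is a $p_1$-continuous functional $u_n^*$ that equals $1$ at $u_n$ and vanishes at $e,u_1,\dots,u_{n-1}$.

Rescale the system so that $u_n\to\theta$, and choose $c_n>0$ with $|u_n^*|\le c_np_1$. The sum $Y_0+Z_0$ is topologically direct by the open mapping theorem, so the first requirement holds.

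By density, choose $d_n\in E$ with
$$e+u_n+d_n\in X,\qquad c_np_n(d_n)\le2^{-n-1}.$$
The series $Tx:=\sum_n u_n^*(x)d_n$ converges in $E$. There are constants $C_k$ such that $p_k(Tx)\le C_kp_1(x)$, and we may take $C_1=1/2$. Consequently
$$p_k(T^mx)\le C_k2^{1-m}p_1(x)\qquad(m\ge1),$$
and the Neumann series shows that $S:=\operatorname{Id}+T$ is an automorphism. Since $Te=\theta$ and $Tu_n=d_n$, the second requirement holds.

(ii) Identify $E=\mathbb Re\oplus\ker e^*$ with the space of sequences indexed by $n\ge0$, so that $e$ is the zeroth unit vector and $e^*$ is the zeroth coordinate. Let $u_n$ be the $n$th unit vector. By density, some $x_n\in X$ agrees with $e+u_n$ in the coordinates $0,\dots,n$. The map
$$S(t_0,t_1,\dots):=t_0e+\sum_{n\ge1}t_n(x_n-e)$$
is lower triangular with unit diagonal. It is therefore an automorphism, and $S(e+u_n)=x_n$. $\square$

We turn to the positive direction. In an HI space, condition (2) forces two large domains to have a large intersection.

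**Lemma 6.** *Let $B$ be HI, and let $F,G\in\Gamma_0(B)$ satisfy (2). If both domains are infinite-dimensional, then so is their intersection.*

**Proof.** Write $C:=\operatorname{dom}F$, $D:=\operatorname{dom}G$ and $L:=\mathbb R_+(C-D)$. Since $L$ is a subspace and $C-D$ is convex, $C$ and $D$ meet. We may assume that $\theta\in C\cap D$. Put
$$R:=\operatorname{span}C,\qquad S:=\operatorname{span}D,\qquad K:=\mathbb R_+C\cap\mathbb R_+D=\mathbb R_+(C\cap D).$$
Then $R+S=L$. We claim that $R\cap S=K-K$.

For $c\in\mathbb R_+C$, write $-c=c'-d$ with $c'\in\mathbb R_+C$ and $d\in\mathbb R_+D$. Then $k:=c+c'$ belongs to $K$, and $k-c\in\mathbb R_+C$. The symmetric statement holds for $D$.

Now let $v=c_1-c_2=d_1-d_2\in R\cap S$, with $c_i\in\mathbb R_+C$ and $d_i\in\mathbb R_+D$. Adding two elements of $K$ of the kind just found, we obtain $k\in K$ with $k-c_2\in\mathbb R_+C$ and $k-d_2\in\mathbb R_+D$. Then $v+k\in K$, which proves the claim.

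Suppose that $C\cap D$ is finite-dimensional, so that $R\cap S$ is too. By Lemma 3(a), $R=\operatorname{span}A_F$ and $S=\operatorname{span}A_G$ are Banach spaces continuously embedded in $B$. Let $S_0$ be a closed complement of $R\cap S$ in $S$. Addition $R\times S_0\to L$ is a continuous linear bijection between Banach spaces, hence an isomorphism. Thus $R$ and $S_0$ are infinite-dimensional closed subspaces of $B$ with trivial intersection and closed sum. This contradicts the HI property. $\square$

**Lemma 7.** *Every HI space $B$ has a dense hyperplane that meets each infinite-dimensional closed convex subset of $B$.*

**Proof.** We first recall why $B$ has cardinality $\mathfrak c$. Take a separable infinite-dimensional closed subspace $Y$ and a sequence of norm-one functionals on $B$ that norms $Y$. Their common kernel $Z$ satisfies $\|y+z\|\ge\|y\|$ for $y\in Y$ and $z\in Z$, so $Z$ is finite-dimensional. Since $B/Z$ injects into $\omega$, we get $|B|=\mathfrak c$.

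We can therefore enumerate the bounded, separable, infinite-dimensional closed convex subsets of $B$ as $(K_\alpha)_{\alpha<\mathfrak c}$. Every infinite-dimensional closed convex set contains one of them. By Lemma 3(a), applied to a translate, and (F5), no $K_\alpha$ lies in a subspace of algebraic dimension less than $\mathfrak c$.

Fix $e\ne\theta$ and choose recursively
$$x_\alpha\in K_\alpha\setminus\operatorname{span}\big(\{e\}\cup\{x_\beta\mid\beta<\alpha\}\big).$$
There is a linear functional equal to $1$ at $e$ and to $0$ at every $x_\alpha$. Its kernel meets every infinite-dimensional closed convex set. In particular it meets every ball, so it is dense. $\square$

**Lemma 8.** *Let $X$ be a dense hyperplane of a Fréchet space $E$. Assume that, for all closed subspaces $M,N$ of $X$ with $\overline M+\overline N$ closed, at least one of the following holds:*

(a) *$X$ meets every translate of $\overline M\cap\overline N$ in a dense subset of that translate;*

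(b) *$\overline M\subset X$ or $\overline N\subset X$.*

*Then $X$ has property* (M).

**Proof.** We show that (5) and (6) are each equivalent to closedness of $\overline M+\overline N$.

Condition (6) implies this closedness by Lemma 2. If (5) holds, then $M+N$ has codimension at most one in $\overline{M+N}$. So does the range of the addition map $\overline M\times\overline N\to\overline{M+N}$, and this range is closed by (F5).

Conversely, let $\overline M+\overline N$ be closed and take $v\in X\cap(\overline M+\overline N)$. The set $\overline M\cap(v+\overline N)$ is a translate of $\overline M\cap\overline N$. Under either (a) or (b), its intersection with $X$ is dense in it. For $v=\theta$ this gives (6), by Lemma 2. For general $v$ it gives a point $m\in M$ with $m-v\in N$. Hence $M+N=X\cap(\overline M+\overline N)$, and (5) holds. $\square$

We can now answer Mackey's question.

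**Theorem 9.** *For a Fréchet space $E$, the following are equivalent:*

(i) *$E$ has a proper dense subspace with property* (M);

(ii) *$E$ has a dense hyperplane with property* (M);

(iii) *$E$ is isomorphic to $B$ or $B\times\omega$ for some HI Banach space $B$.*

*In particular, incomplete normed spaces with property* (M) *exist, and their completions are exactly the HI spaces.*

**Proof.** The implication (ii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(iii). By Lemmas 4 and 5, $E$ satisfies neither hypothesis of Lemma 5. By (F3), $E$ is isomorphic to $B$ or $B\times\omega$ with $B$ a Banach space. The space $B$ is infinite-dimensional, because $E$ is neither finite-dimensional nor isomorphic to $\omega$. Since hypothesis (i) of Lemma 5 fails, $B$ is HI.

(iii)$\Rightarrow$(ii). Write $E=B\oplus W$, with $W=\{\theta\}$ or $W=\omega$, and let $\pi:E\to B$ be the projection. Take $X_0\subset B$ from Lemma 7 and put $X:=\pi^{-1}(X_0)$. We verify the hypothesis of Lemma 8. Let $M,N$ be closed subspaces of $X$ with $\overline M+\overline N$ closed, and put $P:=\overline M\cap\overline N$.

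*Case 1: $\pi(P)$ is infinite-dimensional.* Choose a null sequence in $P$ whose images under $\pi$ are linearly independent. Its closed convex hull $K\subset P$ is compact. For $y\in E$ and $t>0$, the set $\pi(y+tK)$ is compact, convex and infinite-dimensional, so it meets $X_0$. Thus $y+tK$ meets $X$. Letting $t\downarrow0$ gives alternative (a).

*Case 2: $\pi(P)$ is finite-dimensional.* For any closed subspace $Y$ of $E$, the image of $W$ in $E/Y$ is closed by (F4). Hence $Y+W$ is closed, and so is $\pi(Y)$. In particular, $\pi(\overline M)$, $\pi(\overline N)$ and their sum are closed in $B$.

Put $H:=\pi(\overline M)\cap\pi(\overline N)$ and consider the map
$$W\cap(\overline M+\overline N)\longrightarrow H/\pi(P),\qquad m-n\longmapsto\pi(m)+\pi(P),$$
where $m\in\overline M$ and $n\in\overline N$. It is well defined, linear and onto. It is continuous because subtraction $\overline M\times\overline N\to\overline M+\overline N$ is open. By (F4) it has finite rank, so $H$ is finite-dimensional.

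Lemma 6, applied to indicator functions, now shows that $\pi(\overline M)$ or $\pi(\overline N)$ is finite-dimensional, say the first. Then $\pi(\overline M)=\pi(M)\subset X_0$, so $\overline M\subset X$. This is alternative (b).

The last assertion follows because HI spaces exist [8] and $B\times\omega$ is not normable. $\square$

For the usual spaces of analysis, property (M) therefore characterizes completeness. The next corollary contains the real case of Holland's theorem.

**Corollary 10.** *Let $X$ be metrizable. Suppose that its completion is a Banach space containing an unconditional basic sequence, or a Montel space, or a nonnormable space with a continuous norm. Then $X$ has property* (M) *if and only if it is complete.*

**Proof.** None of these completions satisfies Theorem 9(iii). Apply that theorem and (F1). $\square$

In some spaces the recursion of Lemma 7 is unnecessary. Ferenczi [7] proved that every infinite-dimensional quotient of the Gowers–Maurey space is HI, so the following result applies to that space.

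**Corollary 11.** *Let $E$ be an infinite-dimensional Banach space. All dense hyperplanes of $E$ have property* (M) *if and only if all infinite-dimensional quotients of $E$ are HI.*

**Proof.** Assume the condition on quotients, and let $X=\ker\varphi$ be a dense hyperplane. Take $M,N$ as in Lemma 8 and put $P:=\overline M\cap\overline N$. In $E/P$, the subspaces $\overline M/P$ and $\overline N/P$ have trivial intersection and closed sum. So one of them, say $\overline M/P$, is finite-dimensional.

If $\varphi|_P$ is discontinuous, its level sets are dense in $P$, and alternative (a) holds. Otherwise $\varphi$ is continuous on $\overline M$. Since it vanishes on $M$, alternative (b) holds.

Conversely, let $q:E\to E'$ be a quotient map onto an infinite-dimensional space that is not HI. By Theorem 9, a dense hyperplane $X'$ of $E'$ contains closed subspaces for which (5) and (6) are not equivalent. Each of these conditions holds for a pair if and only if it holds for the preimages under $q$. Hence the dense hyperplane $q^{-1}(X')$ fails (M). $\square$

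We now drop relative continuity and consider arbitrary lsc convex functions. Let $X$ be normed, let $f,g\in\Gamma_0(X)$ be finite at $\theta$, and put $V:=\operatorname{span}(\operatorname{dom}f\cup\operatorname{dom}g)$. The two results that follow involve the condition
$$\overline{A_f-A_g}\ \text{ is a neighborhood of }\theta\text{ in }\overline V. \tag{9}$$

**Lemma 12.** *Let $X\subset B$ be a hyperplane as in Lemma 7. Then (9) implies (7) and*
$$\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)=X\cap\overline V.$$

**Proof.** Let $F,G$ be the functions on $B$ whose epigraphs are the closures of those of $f,g$. Since $f,g$ are lsc and have continuous affine minorants, $F$ and $G$ belong to $\Gamma_0(B)$ and extend them. Also $F^*=f^*$ and $G^*=g^*$.

We have $\overline{A_f}\subset\operatorname{dom}F\subset\overline V$, and likewise for $g$. By Lemma 3(b), $\operatorname{dom}F-\operatorname{dom}G$ contains an open ball $U$ of $\overline V$ centered at $\theta$.

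Fix $v\in U\cap X$ and put $g_v:=g(\cdot-v)$ and $G_v:=G(\cdot-v)$. Then $\mathbb R_+(\operatorname{dom}F-\operatorname{dom}G_v)=\overline V$. We claim that, for every $x^*\in X^*$,
$$\inf_X(f+g_v-x^*)=\inf_B(F+G_v-x^*)<+\infty. \tag{10}$$
The strict inequality holds because $v\in\operatorname{dom}F-\operatorname{dom}G$.

If $\operatorname{dom}F$ is finite-dimensional, then so is $\operatorname{dom}f$, and $\operatorname{dom}F\subset\overline{\operatorname{dom}f}\subset X$. The equality in (10) is then clear. The same argument applies if $\operatorname{dom}G_v$ is finite-dimensional.

Otherwise, by Lemma 6, $h:=F+G_v-x^*$ has infinite-dimensional domain. Let $r>\inf_Bh$ be real and choose $y$ with $h(y)<r$. The closed convex set $\{h\le r\}$ contains an initial part of every segment from $y$ to another point of $\operatorname{dom}h$. It is therefore infinite-dimensional, so it meets $X$. This proves (10).

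By (10), $\operatorname{dom}f$ meets $v+\operatorname{dom}g$. Thus $U\cap X\subset\operatorname{dom}f-\operatorname{dom}g$, which gives the equality of cones. For $v=\theta$, (10) says that $(f+g)^*=(F+G)^*$. Formula (7) now follows from (F2). $\square$

The next proposition is a necessity statement in the spirit of [5]. It does not require completeness.

**Proposition 13.** *Let $X$ be normed, and let $f,g\in\Gamma_0(X)$ be finite at $\theta$. Suppose that (1) holds at $\theta$ for every pair in $\Gamma_0(X)$ with the same domains as $f,g$. Then (9) holds.*

**Proof.** Put $f_0:=\max\{f-f(\theta)-1,0\}$ and define $g_0$ similarly. These functions are nonnegative, have the original domains, and vanish on $A_f$ and $A_g$, respectively. Let
$$L:=\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)=\mathbb R_+(A_f-A_g).$$

*Step 1: $L=V$.* Suppose that $b\in A_g\setminus L$, and define
$$g_1(y):=g_0(y)+\min_{0\le t\le1}\{g_0(y-tb)-\sqrt t\}.$$
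The second term is convex and lsc, and it lies between $-1$ and $g_0$. Hence $g_1\in\Gamma_0(X)$ and $\operatorname{dom}g_1=\operatorname{dom}g$.

For $y\in\operatorname{dom}f$ and $t>0$ we have $y-tb\notin\operatorname{dom}g$, because $b\notin L$. So $g_1=2g_0$ on $\operatorname{dom}f$, and $\theta$ minimizes $f_0+g_1$. But $g_1(\theta)=0$ and $g_1(tb)\le-\sqrt t$ for $0\le t\le1$, so $\partial g_1(\theta)=\emptyset$. This contradicts the hypothesis.

Thus $A_g\subset L$ and, by symmetry, $-A_f\subset L$. It follows that $L=V$.

*Step 2.* Suppose that (9) fails. By separation, there are $x_n^*\in X^*$ with
$$x_n^*\le1\ \text{ on }A_f-A_g,\qquad \|x_n^*|_V\|\ge n. \tag{11}$$
By Step 1, this sequence is pointwise bounded on $V$. So each $\lambda\in\ell_1$ defines a linear functional $\ell_\lambda:=\sum_n\lambda_nx_n^*$ on $V$. For $\lambda\ge0$, put
$$f_1:=f_0+\sum_n\max\{\lambda_nx_n^*,-2^{-n}\},\qquad g_1:=g_0+\sum_n\max\{-\lambda_nx_n^*,-2^{-n}\}.$$
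Both series define lsc convex functions that are bounded below and finite on $V$. Hence $f_1,g_1\in\Gamma_0(X)$ have the prescribed domains. Their sum is nonnegative and vanishes at $\theta$. By hypothesis, there is $p\in\partial f_1(\theta)$ with $-p\in\partial g_1(\theta)$.

For $a\in A_f$, dominated convergence gives
$$p(a)\le\lim_{t\downarrow0}f_1(ta)/t=\ell_\lambda(a).$$
Similarly, $-p\le-\ell_\lambda$ on $A_g$. Thus $p\le\ell_\lambda$ on the linear space $V$, so $\ell_\lambda=p|_V$ is continuous.

Splitting $\lambda$ into positive and negative parts, we see that $\lambda\mapsto\ell_\lambda$ maps $\ell_1$ into $V^*$. This map has closed graph, since $\lambda\mapsto\ell_\lambda(v)$ is continuous for each $v\in V$. It is therefore bounded, which contradicts (11). $\square$

We say that a normed space $X$ has *property* (AB) if the following are equivalent for all $f,g\in\Gamma_0(X)$ whose domains meet:

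(A1) condition (2) holds;

(A2) formula (7) holds for every pair in $\Gamma_0(X)$ with the same domains as $f,g$;

(A3) formula (1) holds for every such pair.

**Theorem 14.** *A Banach space has a proper dense subspace with property* (AB) *if and only if it is HI. In that case, every hyperplane as in Lemma 7 has property* (AB).

**Proof.** Let $X\subset B$ be as in Lemma 7. By translation, assume that $\theta\in\operatorname{dom}f\cap\operatorname{dom}g$.

(A1)$\Rightarrow$(A2). Since (A1) depends only on the domains, it suffices to prove (7) for $f,g$. By (A1), $V$ is closed in $X$ and $A_f-A_g$ is absorbing in $V$. The space $V=X\cap\overline V$ has codimension at most one in $\overline V$, so it is barrelled by (F5). Hence the closure of $A_f-A_g$ in $V$ is a neighborhood of $\theta$ in $V$. This gives (9), and Lemma 12 yields (7).

(A2)$\Rightarrow$(A3) is part of (F2).

(A3)$\Rightarrow$(A1). Proposition 13 gives (9). By Lemma 12, the cone in (2) is the closed subspace $X\cap\overline V$ of $X$.

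For the converse, by Theorem 9 it suffices to show that (AB) implies (M). Let $M,N$ be closed subspaces of a space with property (AB). If $M+N$ is closed, then (1) holds for $I_M$ and $I_N$, so $(M,N)$ is modular.

Now let $(M,N)$ be modular, put $P:=M\cap N$, and take any $f,g\in\Gamma_0(X)$ with domains $M,N$. Each of the pairs
$$(f+I_P,\ g+I_P),\qquad (f,\ I_P),\qquad (g,\ I_P)$$
satisfies (2), and hence (1). So, for $x\in P$,
$$\partial(f+g)(x)=\partial f(x)+\partial g(x)+P^\perp=\partial f(x)+\partial g(x),$$
where the last equality uses (6). Outside $P$, both sides of (1) are empty. Thus (A3) holds for the domains $M,N$, and (A1) says that $M+N$ is closed. $\square$

## 4. Application to optimization

Consider the convex program
$$(P)\qquad\text{minimize } f(x)\quad\text{subject to } x\in C,$$
where $f\in\Gamma_0(X)$ and $C$ is a closed convex set that meets $\operatorname{dom}f$. In the incomplete spaces of Theorem 14, the usual Banach space conclusions remain valid.

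**Corollary 15.** *Let $X$ be a hyperplane as in Lemma 7, and suppose that $\mathbb R_+(\operatorname{dom}f-C)$ is a closed subspace of $X$. Then*
$$\inf_Cf=\max_{x^*\in X^*}\{-f^*(x^*)-\sigma_C(-x^*)\}.$$
*Moreover, a point $\bar x$ solves $(P)$ if and only if $\theta\in\partial f(\bar x)+N_C(\bar x)$.*

**Proof.** Apply Theorem 14 to $f$ and $I_C$. $\square$

Finally, let $C=M\cap N$, where $M,N$ are closed subspaces. We say that $(M,N)$ *admits multipliers* if, for every real-valued continuous convex $f$, each solution $\bar x$ of $(P)$ satisfies
$$\theta\in\partial f(\bar x)+M^\perp+N^\perp .$$

**Corollary 16.** *Let $X$ be metrizable, and suppose that the pairs admitting multipliers are exactly those with $M+N$ closed. Then either $X$ is complete, or its completion is isomorphic to $B$ or $B\times\omega$ with $B$ an HI space. Each of these exceptional completions arises from an incomplete $X$ with this property.*

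**Proof.** For continuous $f$, a feasible point $\bar x$ is optimal exactly when $\theta\in\partial f(\bar x)+(M\cap N)^\perp$. So modular pairs admit multipliers. Conversely, taking the objectives $f\in(M\cap N)^\perp$ shows that a pair admitting multipliers is modular. The hypothesis is therefore property (M), and Theorem 9 applies. $\square$
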